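\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\littleheader}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Square-Root Law for Distributed Coresets on General Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the communication needed to build an $\epsilon$-coreset of data spread over an arbitrary network of $n$ sites. Let $s(\alpha)$ be the best offline size of an $\alpha$-coreset, and let $\tau_t$ be the largest number of edges needed to connect $t$ sites to the root. For $k$-median and $k$-means in any finite metric space, the randomized communication complexity is
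\[
nk+\max_t\ \tau_t\, s(\epsilon\sqrt t),
\]
up to polylogarithmic factors in the bound and in the accuracy. On networks with at most $1/\epsilon^2$ sites, the second term alone is the answer for \emph{every} objective that is a sum of nonnegative costs. In effect, $t$ sites can use summaries $\sqrt t$ times coarser than the target and still make their errors cancel on all queries at once. Randomness is essential: for every objective and every network, the deterministic complexity is $n\,s(\epsilon)$ in the same sense.
\end{abstract}

\section{Introduction}

Data to be clustered is often collected at many sites, and moving it across the network can cost more than processing it. A standard remedy is to gather a small proxy for the data at one site. An \emph{$\epsilon$-coreset} is such a proxy: a weighted subset that preserves the cost of every candidate solution within a factor $1\pm\epsilon$. Any approximation algorithm can be run on it with almost no loss.

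There are two general ways to obtain a coreset of distributed data. In the first, each site builds its own coreset and the results are merged~\cite{hm,zlw}. This works with the best offline construction, but pays for a full coreset at every site. The second, due to Balcan, Ehrlich and Liang~\cite{bel}, lets the sites draw a single sample together. This pays for the accuracy only once, but at the size of a random sample, which can be far larger than the best coreset. It is natural to ask whether one protocol can have both advantages, and what the optimal cost is on a given network.

In this paper we answer these questions for all objectives that are sums of nonnegative costs. Let $s(\alpha)$ be the optimal offline size of an $\alpha$-coreset, with $s(\alpha)=0$ for $\alpha\ge1$. Let $\tau_t$ be the maximum, over all sets of $t$ sites, of the number of edges in a smallest tree joining them to the root. The governing quantity is
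\begin{equation}\label{eq:R}
R(\epsilon)=\max_{1\le t<n}\ \tau_t\cdot s(\epsilon\sqrt t).
\end{equation}

More precisely, in Section~\ref{sec:core} we show that $t$ sites can shrink their data \emph{in place}, to about $\max_{u\le t}u\,s(\epsilon\sqrt u)$ points in total. They need to share only about $s(\epsilon\sqrt t)$ bits to do so. In Section~\ref{sec:top} we turn this into a protocol for any network. Its cost is about $R(\epsilon)$, plus one coarse coreset per site. In Section~\ref{sec:low} we prove that every randomized protocol needs about $R(\epsilon)$ bits, and that every deterministic protocol needs about $n\,s(\epsilon)$. Here ``about'' hides polylogarithmic factors, both outside and inside the argument of $s$.

For clustering the coarse coresets cost about $nk$, which is also necessary. The distributed problem is thus reduced to the offline one in every finite metric space and on every network, whether or not the function $s$ is known.

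The results have the following limits. They concern communication only: our protocol uses unbounded local computation and the minimax theorem. The hidden factors are polylogarithmic in the size of the ground set, and hence polynomial in $d$ for a grid in $\R^d$. The lower bounds apply to building a coreset, and not to finding a single good solution. Finally, for a general objective and $n>1/\epsilon^2$, we do not show that the coarse coresets are necessary.

\littleheader{Comparison to Earlier Protocols}
On a tree of height $h$, the $k$-median algorithm of~\cite{bel} sends $\tilde O(h(k/\epsilon^2+nk))$ points of a finite metric space. Merging local coresets costs about $n\,s(\epsilon)$. Chen, Sun, Woodruff and Zhang~\cite{cswz} proved an $\Omega(nk)$ lower bound in the coordinator model. Cohen-Addad, Wang, Woodruff and Zhou~\cite{cwwz} recently gave coordinator protocols in $\R^d$ that send $\tilde O(nk)$ bits plus one encoded sensitivity sample, and extended them to other topologies. Their dependence on $d$ is better than ours. Each of these protocols pays either for a coreset per site or for a random sample.

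Our bound is polynomially smaller than both whenever $s$ grows like a power of $1/\alpha$ between $0$ and $2$ and the number of sites is suitably chosen. For example, consider $k$-median on the line over a star with $n=1/\epsilon$ sites. Both approaches cost about $k/\epsilon^2$, and the optimum is about $k/\epsilon^{3/2}$.

The closest earlier work is that of Huang and Yi~\cite{hy}. They found a square-root tradeoff of this kind for additive approximations of range spaces in the coordinator model, with upper and lower bounds in terms of discrepancy. For a range space of bounded dimension, independent errors cancel on each query and a union bound covers the rest. In general that argument loses the logarithm of the number of queries. For clustering this logarithm is about $k$, so the linear dependence on $k$ is lost. Our main technical contribution is to make the errors cancel with no such loss, for relative error, assuming only that small coresets exist.

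Section~\ref{sec:work} discusses other related work and the origins of our tools.

\section{Preliminaries}\label{sec:pre}

Let $X$ be a finite set of points and $F$ a finite family of \emph{queries} $f:X\to\{0\}\cup[1,\Delta]$, not all zero. A weighted set is a vector $P\in\R_{\ge0}^X$. For $z\in\R^X$ we write $f(z)=\sum_p z_pf(p)$. For $k$-median, $X$ is a metric space and each set $\mathbf x$ of $k$ centers gives the query $f(p)=d(p,\mathbf x)$. For $k$-means the distance is squared.

The network is a connected graph with $n\ge2$ nodes and a root $v_0$, known to everyone. Each node holds a weighted set, and the global data is their sum. We use asynchronous message passing, so silence and timing carry no information. The cost of a protocol is the worst-case total number of bits sent over edges. A randomized protocol must succeed with probability $2/3$ on every input.

We write $C,c$ for large and small positive absolute constants, which may change from line to line. Let
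\[
L=\bigl\lceil C\log\bigl(2n|X|\log(2\Delta)/\epsilon\bigr)\bigr\rceil .
\]
Input weights are floating-point numbers of $CL$ bits. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $L$. Note that $L$ does not depend on $|F|$.

\subsection{Coresets}

For a weighted set $P$ and a vector $z$, let $\|z\|_P=\max_{f\in F}|f(z)|/f(P)$, with $0/0=0$.

\begin{definition}[\textbf{coreset}]
An $\alpha$-coreset of $P$ is a weighted set $P'$, supported on the support of $P$, with $\|P'-P\|_P\le\alpha$. The number $s(\alpha)$ is the least integer such that every weighted set has an $\alpha$-coreset with at most $s(\alpha)$ points.
\end{definition}

The task is for the root to output an $\epsilon$-coreset of the global data. Its size is immaterial, since the root can shrink it offline.

We identify a weighted point with a vector in $\R^X$, and a list of weighted points with its sum when convenient. All lists below have length $2^{O(L)}$, and all accuracies are at least $2^{-O(L)}$. Put $B(\eta)=CL(1+s(\eta))$. The upper bound uses coresets only through the following counting statement.

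\begin{lemma}\label{lem:code}
A list $T=(x_1,\dots,x_N)$ has a $3\eta$-coreset $\sum_i c_ix_i$ whose coefficient vector lies in a set of size $e^{B(\eta)}$ that does not depend on the entries of the list.
\end{lemma}
\begin{proof}
For $\eta\ge1$ use the zero vector. Otherwise discard the $x_i$ with $\|x_i\|_T<\eta/N$, and take an $\eta$-coreset of the rest with at most $s(\eta)$ nonzero coefficients. Since $\|c_ix_i\|_T\le2$, we have $c_i\le2N/\eta$. Round each $c_i$ down to a multiple of $\eta/N$. Each of the three steps adds error at most $\eta$.
\end{proof}

Apply this to the sublist selected by $\zeta\in\{0,1\}^N$, and call the resulting coefficient vector the \emph{code} of $\zeta$. If $\zeta$ and $\zeta'$ have the same code, then
\begin{equation}\label{eq:code}
\Bigl\|\sum_i(\zeta_i-\zeta_i')x_i\Bigr\|_T\le6\eta .
\end{equation}

\subsection{Probabilistic Tools}

Throughout, $\gamma$ is a standard Gaussian vector, $\chi$ is a vector of independent uniform signs, and $|\cdot|$ applied to a vector is the Euclidean norm. The operator, Frobenius and nuclear norms of a matrix carry the subscripts $\op$, $\HS$ and $\nuc$. Facts (F1)--(F3) are standard~\cite{lt} and hold for any seminorm. Fact (F4) is the matrix Chernoff bound~\cite{tropp11,tropp12}. Fact (F5) follows from Pinsker's inequality and $\sum_iI(\zeta_i;Y)\le H(Y)$.

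\begin{itemize}
\item[(F1)] If $G,G'$ are centered Gaussian vectors with $\mathrm{Cov}\,G\preceq\mathrm{Cov}\,G'$, then $\E h(G)\le\E h(G')$ for convex $h$.
\item[(F2)] For $2^{O(L)}$ vectors $v_i$, we have $(\E\|\sum\chi_iv_i\|^2)^{1/2}\le C\,\E\|\sum\gamma_iv_i\|\le C\sqrt L\,\E\|\sum\chi_iv_i\|$.
\item[(F3)] For a centered Gaussian vector $G$, $\Pr[\|G\|>u\,\E\|G\|]\le2e^{-cu^2}$.
\item[(F4)] Let $A_i\succeq0$ be matrices of dimension $2^{O(L)}$. Suppose $\sum A_i\preceq I$ and $\|A_i\|_\op\le q$, and keep each $A_i$ independently with probability $q$. Then with probability $0.999$ the kept sum is $\preceq CqL\cdot I$. If instead $\sum A_i=I$ and $\|A_i\|_\op\le1/(CL)$, then with probability $0.999$ a uniformly random half of the terms has sum $\succeq I/4$.
\item[(F5)] If $\zeta$ has independent $\{0,1\}$ coordinates and $Y$ has entropy $H$, then $\E\,|\E[\zeta\mid Y]-\E\zeta|^2\le H/2$. In particular $\E\,|\E[\chi\mid Y]|^2\le2H$.
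\end{itemize}

\section{Distributed Coreset Construction}\label{sec:core}

In this section, at most $t$ parties reduce the number of points they hold without sending their data to one another.

For intuition, suppose that every point is deleted or doubled according to a fair coin. This is random sampling, and it stops being accurate well before the optimal coreset size is reached. To do better, we attach to each weighted point $x$ a vector $\ell(x)$ from a space of small dimension $r$. Each party chooses its changes $z_i$ subject to $\sum z_i\ell(x_i)=0$, which costs it only $r$ degrees of freedom. The error $\sum z_ix_i$ then equals $\sum z_i(x_i+\ell(x_i))$, and a good choice of $\ell$ makes this much smaller.

The difficulty is that the parties must agree on $\ell$ using only about $r$ bits. We first learn $\ell$ from $3r$ public samples, so that it works on sets of about $r$ random points. We then show that, apart from a small public set of exceptions, it also works on the whole data with the square-root gain.

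Fix a working accuracy $\delta\le L^{-14}$ and a power of two $t\ge2$. Weights are rounded to powers of $1+\delta$. We call the resulting weighted points \emph{items}. Throughout the protocol they belong to a known set $\I$ of size $2^{O(L)}$. Set
\[
\eta_u=\min\{\delta\sqrt u,\ L^{-2}\},\qquad r=\lceil CL^6B(\eta_t)\rceil,\qquad N_t=CL^{15}\max_{1\le u\le t}u\,B(\eta_u),
\]
where the constant in $N_t$ is chosen last. For now the input is drawn from an arbitrary \emph{known} distribution and public coins are available. Both assumptions are removed in Section~\ref{sec:top}. The parties therefore know the law of their combined list $P$ at the start of each round, and can condition it on what is announced in that round.

\begin{algorithm}[ht]
\caption{One round of compression in place}\label{alg:round}
\textbf{Input:} a list of items at each party, with union $P$.
\begin{enumerate}
\item Announce $N=|P|$, and stop if $N\le N_t$. Announce a $\frac13$-coreset $\nu$ of $P$. Write $\|\cdot\|=\|\cdot\|_\nu$.
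\item Pick a public uniform $j\in\{0,\dots,CL\}$. Announce $j$ blocks, each of $3r$ independent uniform samples from $P$. Let $\pi$ be the conditional law of one further sample. Announce one more block, and let $\pi^+$ be the updated conditional law.
\item Using public coins, replace each item of the last block, with probability $1/2$, by a draw from $\pi$. Apply the rule of Lemma~\ref{lem:learn} to the result, with $\eta=\eta_t$ and $\beta=2/N$, to obtain $a$ and $\ell$.
\item If the conditional law of $P$ satisfies (i) and (ii) of Lemma~\ref{lem:transfer} with $A=CL^5$, let $\A$ be the set given by that lemma. Otherwise let $\A=\emptyset$. An item $x$ is \emph{active} if $x\in\A$ and $a(x)\ge1/2$.
\item Each party runs a Brownian motion $z$, indexed by its active items, from $0$ for time $2$. The motion stays in the subspace $\sum_i z_i\ell(x_i)/a(x_i)=0$, and a coordinate is held fixed once it reaches $\pm1$.
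\item Multiply the weight of each active $x_i$ by $1+z_i$ and round it. Delete $x_i$ if $1+z_i<\delta$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:core}
Suppose at most $t$ parties, joined by a tree with $\tau$ edges, hold at most $n|X|$ items drawn from a known distribution. Then $CL$ rounds of Algorithm~\ref{alg:round} use $\tilde O(\tau B(\eta_t))$ bits. With probability at least $1-1/(100L)$, at most $N_t$ items remain, and they form a $CL^{13}\delta$-coreset of the input.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Proof of Theorem~\ref{thm:core}: Learning the Constraints}

The starting point is that a list with short codes has a large subspace of harmless random reweightings.

\begin{lemma}\label{lem:subspace}
For every list $T=(x_1,\dots,x_N)$ and every $\eta$, there is a subspace $\K\subseteq\R^N$ of codimension at most $4B(\eta)$ such that a standard Gaussian vector $G$ on $\K$ satisfies $\E\|\sum_iG_ix_i\|_T\le CL^{5/2}\eta$.
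\end{lemma}

This subspace depends on the whole list. The next lemma replaces it by one rule that is learned from a sample and then applied to each item separately. For a map $y:\I\to\R^X$ and a list $T$, define
\[
W(y;T)=\E_\gamma\Bigl\|\sum_{x_i\in T}\gamma_i\,y(x_i)\Bigr\| .
\]
This quantity is subadditive in $T$. By (F1), it does not increase when terms are dropped or scaled down.

\begin{lemma}\label{lem:learn}
Fix $\|\cdot\|=\|\cdot\|_\nu$, $\beta>0$, $\eta\le L^{-2}$ and $r=\lceil CL^6B(\eta)\rceil$. There is a rule that turns $3r$ items into a map
\[
y(x)=a(x)\,x+\ell(x),\qquad 0\le a(x)\le1,\qquad \dim\mathrm{span}\{\ell(x)\}\le r,
\]
with the following property. If the $3r$ items and further items $x_1,\dots,x_r$ are drawn independently from any distribution with $\|\E x\|\le\beta$, then
\[
\E\,a(x_1)\ge0.99,\qquad \E\,W(y;(x_1,\dots,x_r))\le CL^5\eta r\beta,\qquad \E\Bigl\|\sum_{i\le r}a(x_i)x_i\Bigr\|\le CL^2r\beta .
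\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{thm:core}: From a Sample to the Whole Data}

For a list $U$, let $U_q$ be the sublist that keeps each entry independently with probability $q$. The triangle inequality gives $W(y;U)\le t\,\E W(y;U_{1/t})$. The following lemma improves the factor $t$ to about $\sqrt t$.

\begin{lemma}\label{lem:transfer}
Let $\pi$ be a distribution on items with $\|\E_\pi x\|\le2/N$, and with $\|x\|\le2$ on its support. Let $P$ be a random list of $N$ items from that support, with any law. Let $Z$ be an independent list of $N$ independent draws from $\pi$, and let $U$ be the concatenation of $P$ and $Z$. Let $y$ be a fixed map of the form in Lemma~\ref{lem:learn}. Suppose that for some $A\ge1$:
\begin{itemize}
\item[(i)] $\E\,W(y;U_{1/t})\le A\delta/\sqrt t$;
\item[(ii)] $\E\|\sum_{x\in U}a(x)x\|\le A$;
\item[(iii)] $r+B(\delta/\sqrt q)\le qN/(CL^9)$ for $q=1,\frac12,\dots,\frac1t$.
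\end{itemize}
Then there is a fixed set $\A$ of items with $\pi(\A)\ge0.98$ and $\E\,W(y;P\cap\A)\le CL^6A\delta$.
\end{lemma}

We study the queries that witness a large error. If their effect is spread over many items, it is visible on a sample, contrary to (i). If it is concentrated, we combine many independent copies of it into a list with no small coreset, contrary to (iii).

\begin{proof}
Put $\delta'=A\delta$. Multiplying $a(x)$ and $\ell(x)$ by a common factor in $[0,1]$ preserves the hypotheses.

\emph{Step 1: the set $\A$.} The list $Z_{1/t}$ is nonempty with probability at least $1/2$, so (i) gives $\E_\pi\|y(x)\|\le3\delta'$. Set $a$ and $\ell$ to zero on the items with $\|y(x)\|>300\delta'$. These have measure at most $0.01$, and now $W(y;U)\le600N\delta'$ always.

For $g:\mathrm{supp}\,\pi\to(0,1]$ let $w(g)=\E\,W(gy;U)$. This is differentiable, because $g$ enters only through the variances of Gaussians. Choose $g$ to minimize
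\[
\ln(\delta'+w(g))+\kappa\,\E_\pi\ln(1/g(x)),\qquad \kappa=200\ln(601N)=O(L).
\]
Comparison with $g\equiv1$ gives $\E_\pi\ln(1/g)\le1/200$, so $\pi(g<1/2)\le0.01$. Let $\A$ consist of the items that were not zeroed and have $g\ge1/2$.

Replace $y$ by $gy$ and write $w=w(g)$. It suffices to prove $w\le CL^6\delta'$, so assume $w\ge\delta'$. Each $g(x)$ is free to decrease, so optimality gives
\begin{equation}\label{eq:kkt}
g(x)\,\partial w/\partial g(x)\le2\kappa w\,\pi(x).
\end{equation}

\emph{Step 2: a witness.} Fix $U=(x_1,\dots,x_{2N})$, and let $y_i=y(x_i)$ and $\varphi(\gamma)=\|\sum\gamma_iy_i\|$. Let $f_\gamma$ be a signed normalized query $\pm f/f(\nu)$ that attains this norm. Define a linear map $V:\R^X\to\R^{2N}$ by $Vz=\E_\gamma[f_\gamma(z)\gamma]$. For vectors $z_j$ and a matrix $O$ with $\|O\|_\op\le1$,
\begin{equation}\label{eq:test}
\sum_j\langle Oe_j,Vz_j\rangle=\E_\gamma f_\gamma\Bigl(\sum_j(O^\top\gamma)_jz_j\Bigr)\le\E\Bigl\|\sum_j\gamma_jz_j\Bigr\|,
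\end{equation}
by (F1). So the right side also bounds the nuclear norm of the matrix with columns $Vz_j$.

Let $M$ be the matrix with columns $Vy_i$. Then $M=\E[\gamma\,\nabla\varphi(\gamma)^\top]$. This is the Hessian at $0$ of the smooth convex function $u\mapsto\E\varphi(\gamma+u)$, so $M\succeq0$. Also $\tr M=W(y;U)$, and (\ref{eq:kkt}) reads
\begin{equation}\label{eq:spread}
\E\sum_{i:\,x_i=x}M_{ii}\le2\kappa w\,\pi(x)\qquad\text{for every item }x.
\end{equation}

\emph{Step 3: one scale.} For powers of two $\lambda$ and $\rho$, let $\Pi$ project onto the eigenvectors of $M$ with eigenvalues in $[\lambda,2\lambda)$, and let $H=\{i:\rho/2<\Pi_{ii}\le\rho\}$. Eigenvalues below $w/(8N)$ contribute at most $w/4$ to $\tr M$, and none exceeds $600Nw$. Diagonal entries below $1/(4N)$ contribute at most half of $\tr\,\Pi$. Hence, among $O(L^2)$ choices, there are fixed $\lambda\le600Nw$ and $\rho\le1$ with
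\[
\lambda\rho\,\E|H|\ge cw/L^2 .
\]
Let $q=\max\{\rho,1/t\}$, $\theta=CqL$ and $S=H\cap U_q$. A subscript $S$ on a matrix selects columns. If $\|\Pi_S\|_\op^2>\theta$, redefine $S=\emptyset$. By (F4) this has probability below $1/2$, even when conditioned on a given index being sampled. Thus $\E|S|\ge q\,\E|H|/2$.

Let $O=\Pi_S/\sqrt\theta$, so that $\|O\|_\op\le1$. For $i\in H$ we have $M_{ii}\ge(\Pi M)_{ii}\ge\lambda\rho/2$. Therefore
\begin{equation}\label{eq:gain}
\E\,\tr(O^\top M_S)\ge cw\sqrt q/L^{5/2}.
\end{equation}
If $\rho\le1/t$, then (\ref{eq:test}) and (i) bound the left side by $\delta'\sqrt q$, and we are done. From now on $q=\rho$.

\emph{Step 4: independent copies.} By (\ref{eq:spread}), the expected multiplicity of $x$ in $S$ is at most $4\kappa(w/\lambda)\pi(x)$. Take $J=\lceil qN\lambda/(4\kappa w)\rceil$ independent copies of $(U,S)$, and mark the objects of the $j$th copy by a superscript. Let $S^*$ be the concatenation of the $S^j$. Its length is polynomial in $N$. In any $J-1$ copies together, the expected multiplicity of $x$ is at most $qN\pi(x)$.

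Let $Y^j$ be the matrix with columns $\Pi^jV^jy(x)$ for $x\in S^*$. We claim that
\begin{equation}\label{eq:nuc}
\E\|Y^j\|_\nuc\le4w\sqrt q .
\end{equation}
Condition on $U^j$. For a list $T$, let $\phi(T)=\tr\,(\sum_{x\in T}v_xv_x^\top)^{1/2}$ with $v_x=V^jy(x)$. This is the nuclear norm of the matrix with columns $v_x$. By concavity of $\tr\sqrt{\cdot}$,
\[
\E\phi(S^j)\le\E\phi(U^j_q)\le\sqrt q\,\tr M^j .
\]
For the other copies, note that $\phi$ is monotone and submodular, because the inverse square root is operator decreasing. Let $\phi_b$ be its expectation on $b=\lceil qN\rceil$ independent draws from $\pi$. Append the other copies to such a sample. Submodularity gives
\[
\E\phi(S^*\setminus S^j)\le\phi_b+qN(\phi_{b+1}-\phi_b)\le2\phi_b .
\]
By concavity again, $\phi_b\le\sqrt{b/N}\,\phi_N$. By (\ref{eq:test}), $\phi_N\le\E W(y;Z)\le w$. Adding the two parts and averaging over $U^j$ proves (\ref{eq:nuc}).

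\emph{Step 5: a matrix with large trace and small Frobenius norm.} Let $\Gamma=CL^3$ and $\sigma=\Gamma\lambda\sqrt q$. Let $Q^j$ project away from the left singular vectors of $Y^j$ whose singular values exceed $\sigma$. Then
\[
\mathrm{rank}(I-Q^j)\le\|Y^j\|_\nuc/\sigma,\qquad \|Q^jY^j\|_\HS^2\le\sigma\|Y^j\|_\nuc .
\]
Stack the matrices $(O^j)^\top Q^jY^j$ into a square matrix $D$ indexed by $S^*$. Without $Q^j$, the $j$th diagonal block would have the trace in (\ref{eq:gain}). Since $\|\Pi M_S\|_\op\le2\lambda\sqrt\theta$, inserting $Q^j$ changes that trace by at most $2\lambda\sqrt\theta\,\mathrm{rank}(I-Q^j)$. The expectation of this change is at most $8w\sqrt\theta/\Gamma$, which is at most half the bound in (\ref{eq:gain}). Consequently
\[
\E\,\tr D\ge cJw\sqrt q/L^{5/2},\qquad \E\|D\|_\HS^2\le4J\Gamma\lambda qw .
\]

\emph{Step 6: using the existence of coresets.} Apply Lemma~\ref{lem:subspace} with $\eta=\delta/\sqrt q$ to the list $T=(a(x)x)_{x\in S^*}$. Intersect the subspace with $\{z:\sum z_i\ell(x_i)=0\}$. Call the result $\K$, and let $\Pi_\K$ be its projection. Its codimension is at most $d=4B(\eta)+r$. Since $Jw/\lambda\ge qN/(4\kappa)$,
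\[
\E\,|\tr\,D(I-\Pi_\K)|\le\sqrt d\ \E\|D\|_\HS\le4Jw\sqrt q\,\sqrt{\Gamma\kappa d/(qN)} .
\]
By (iii), this is at most half the lower bound on $\E\,\tr D$. Hence
\begin{equation}\label{eq:big}
\E\,\tr(D\Pi_\K)\ge cJw\sqrt q/L^{5/2}.
\end{equation}

On the other hand, the identity in (\ref{eq:test}) gives
\[
\tr(D\Pi_\K)=\sum_j\E_\gamma f^j_\gamma\Bigl(\sum_{i\in S^*}G^j_i\,y(x_i)\Bigr),\qquad G^j=\Pi_\K(\Pi^jQ^jO^j)^\top\gamma,
\]
where vectors indexed by $S^j$ are padded with zeros. Given the copies, $G^j$ is Gaussian with covariance at most $\Pi_\K$. Since $G^j\in\K$, the inner sum equals $\sum_iG^j_ia(x_i)x_i$. So the $j$th term is at most
\[
\E_\gamma\Bigl[\,|f^j_\gamma(T)|\cdot\Bigl\|\sum_iG^j_ia(x_i)x_i\Bigr\|_T\Bigr].
\]
The query $f^j_\gamma$ depends only on $U^j$ and $\gamma$. It is independent of the subsampling and of the other copies. Thus the first factor has overall expectation at most $qA+qN\|\E_\pi x\|\le3qA$, by (ii). It is also always at most $2|S^*|$.

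By Lemma~\ref{lem:subspace} and (F1), the second factor has conditional mean at most $CL^{5/2}\eta$. By (F3), its excess over $C'L^3\eta$ has expectation at most $\eta\,2^{-C''L}$, where $C''$ is as large as we wish when $C'$ is large. It follows that
\[
\E\,\tr(D\Pi_\K)\le CJL^3\eta qA=CJL^3\delta'\sqrt q .
\]
Together with (\ref{eq:big}), this gives $w\le CL^{11/2}\delta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}: Analysis of a Round}

\emph{Communication.} Counting the items below each tree edge costs $O(\tau L)$ bits. After that, so does drawing and announcing one uniform sample. To obtain $\nu$, run merge-and-reduce~\cite{bs,hm} along an Euler tour of the tree. Its state consists of $O(L)$ coresets from Lemma~\ref{lem:code} with $\eta=c/L$, and each weight takes $O(L^2)$ bits. A round therefore costs $\tilde O(\tau(r+s(c/L)))=\tilde O(\tau B(\eta_t))$.

\emph{The hypotheses of Lemma~\ref{lem:transfer}.} Condition on a value $N>N_t$, so that (iii) holds and $tr\le N/100$. Every list $P$ consistent with $\nu$ has $\|P\|\le2$. This gives the conditions on $\pi$.

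Given $P$ and the first $j$ blocks, the items passed to Lemma~\ref{lem:learn} are independent draws from $\pi'$, the equal mixture of $\pi$ and the uniform distribution on $P$. For $q\le1/2$ we have $q\le1-e^{-2q}$. So $U_q$ can be coupled to be a sublist of a Poisson number of draws from $\pi'$, with mean $4qN$. Splitting those draws into groups of $r$ gives
\[
\E\,W(y;U_{1/t})\le\Bigl(\frac{4N}{tr}+1\Bigr)\frac{CL^5\eta_tr}{N}\le\frac{CL^5\delta}{\sqrt t}.
\]
The same coupling with $q=1/2$ gives $\E\|\sum_{x\in U}a(x)x\|\le CL^2$. By Markov's inequality, with probability at least $0.98$, both (i) and (ii) hold conditionally on all the announcements and public coins of the round.

\emph{Progress.} The expected relative entropy of $\pi^+$ with respect to $\pi$ is the decrease, caused by block $j+1$, in the conditional entropy of a further sample. These decreases sum over $j$ to at most $\ln|\I|=O(L)$. Since $j$ is uniform, Pinsker's inequality bounds the expected total variation distance between $\pi$ and $\pi^+$ by $0.01$.

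The expected fraction of $P$ outside $\A$ is thus $\E[1-\pi^+(\A)]\le0.05$. Since $\pi'$ gives weight one half to $P$, the expected fraction with $a<1/2$ is at most $0.04$. So at least $0.9N$ items are active in expectation.

Consider a party with $N'$ active items. The quantity $\E|z|^2\le N'$ is the expected time integral of the dimension of the motion. This dimension only decreases, so its final value has expectation at most $N'/2$. Hence at least $N'/2-r$ coordinates reach $\pm1$ in expectation, and by symmetry half of them reach $-1$. In total, at least $0.9N/4-tr/2\ge N/5$ items are deleted in expectation. After $CL$ rounds, more than $N_t$ items remain with probability at most $2^{-L}$.

\emph{Error.} Add to the joint motion of the parties an independent Brownian motion that moves, at each time, in the orthogonal complement of the current subspace. The added term has conditional mean zero, and the sum is distributed as $\sqrt2\,\gamma$. By the constraint in step 5 of the algorithm and Jensen's inequality,
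\[
\E\Bigl\|\sum_iz_ix_i\Bigr\|=\E\Bigl\|\sum_i\frac{z_i\,y(x_i)}{a(x_i)}\Bigr\|\le2\sqrt2\ \E\,W(y;P\cap\A)\le CL^{11}\delta .
\]
Moreover $\|\cdot\|_P\le\frac43\|\cdot\|$, and rounding and deleting add $O(\delta)$. So the relative errors of all the rounds have expected sum at most $CL^{12}\delta$. Markov's inequality completes the proof of Theorem~\ref{thm:core}. \qed

\section{Communication Cost on a Given Topology}\label{sec:top}

Theorem~\ref{thm:core} leaves the items where they are. In this section we alternate it with moving the items to fewer and fewer nodes.

\subsection{General Graphs}

Order the nodes as $v_0,v_1,\dots,v_{n-1}$, where each $v_j$ is farthest from $\{v_0,\dots,v_{j-1}\}$. Call this distance $d_j$. Put $\tau_t=n-1$ for $t\ge n$. Clearly $\tau_t\le\lceil t/u\rceil\tau_u$.

\begin{algorithm}[ht]
\caption{Coreset construction on a graph}\label{alg:graph}
Set $\delta=\epsilon/L^{15}$, and let $t_0$ be the least power of two that is at least $n$. For $t=t_0,t_0/2,\dots,2$:
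\begin{enumerate}
\item The nodes $v_j$ with $1\le j\le t$ run $CL$ rounds of Algorithm~\ref{alg:round} over a smallest tree joining them.
\item Each $v_j$ with $j>t/2$ sends its items to the nearest of $v_0,\dots,v_{t/2}$.
\end{enumerate}
Finally $v_1$ sends its items to $v_0$, which outputs everything it holds.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every family $F$ and every network, there is a randomized protocol that computes an $\epsilon$-coreset with
\[
\tilde O\bigl(R(\epsilon/L^{15})+n\,s(L^{-2})\bigr)
\]
bits of communication. If $n\le1/\epsilon^2$, the second term can be omitted.
\end{theorem}

\begin{proof}
First fix an input distribution and run Algorithm~\ref{alg:graph}. There are at most $L$ stages. By Theorem~\ref{thm:core}, all of them succeed with probability $0.99$, and then the total error is $O(L^{14}\delta)\le\epsilon$. We abort if a stage leaves more than $N_t$ items.

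The compression in stage $t$ costs $\tilde O(\tau_tB(\eta_t))$. Each item then travels at most $d=d_{t/2+1}$ edges, if it moves at all. The nodes $v_0,\dots,v_{t/2+1}$ are at mutual distance at least $d$, and an Euler tour of a tree joining them visits them all. Hence $d\le4\tau_t/t$. The moves therefore cost
\[
\tilde O(N_t\tau_t/t)=\tilde O\bigl(\max_{u\le t}\tau_uB(\eta_u)\bigr).
\]
The last move obeys the same bound. Since $B(\eta_u)=\tilde O(s(\delta\sqrt u)+s(L^{-2}))$, the total is as claimed.

This holds for every distribution on the finite set of inputs. The minimax theorem then gives one public-coin protocol with the same cost that succeeds with probability $0.99$ on every input. An input has $O(n|X|L)$ bits, so $O(L)$ public coins suffice for success probability $2/3$, by Newman's theorem~\cite{newman}. The root broadcasts them.

If $n\le1/\epsilon^2$, the term $t=n-1$ of $R(\epsilon/L^{15})$ is already at least $(n-1)s(L^{-2})$.
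\end{proof}

\subsection{Clustering on Stars, Grids and Paths}

Combined with Theorem~\ref{thm:lower} below, this settles the problem for clustering with any number of sites.

\begin{corollary}\label{cor}
For $k$-median or $k$-means in any finite metric space with more than $k$ points, and on any network, the randomized communication complexity of computing an $\epsilon$-coreset lies between
\[
\tilde\Omega\bigl(nk+R(CL^3\epsilon)\bigr)\qquad\text{and}\qquad\tilde O\bigl(nk+R(\epsilon/L^{15})\bigr).
\]
\end{corollary}
\begin{proof}
In a finite metric space, $s(\alpha)\le k\cdot\mathrm{poly}(\log|X|,1/\alpha)$; see~\cite{bcpss}. So $s(L^{-2})=\tilde O(k)$, and the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound $nk$ we argue as in~\cite{cswz}. Put all the data on $k+1$ fixed points. Placing centers on any $k$ of them tests whether the remaining one has positive weight. A coreset therefore reveals the bitwise OR of $n$ vectors of length $k+1$, which takes $\tilde\Omega(nk)$ bits~\cite{pvz}. The other term is Theorem~\ref{thm:lower}.
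\end{proof}

The table evaluates the formula, ignoring logarithmic factors, in two cases. The first is the worst case for $k$-median on the line with $k\ge2$~\cite{hhhw}. The second is the worst case for general finite metrics~\cite{bcpss,clss}.

\begin{center}
\begin{tabular}{lccc}
\hline
Network & $\tau_t$ & $s(\alpha)=k/\alpha$ & $s(\alpha)=k/\alpha^2$\\
\hline
Star & $t$ & $nk+k\min\{\sqrt n,1/\epsilon\}/\epsilon$ & $nk+k/\epsilon^2$\\
Square grid & $\sqrt{nt}$ & $nk+k\sqrt n/\epsilon$ & $nk+k\sqrt n/\epsilon^2$\\
Path & $n$ & $nk/\epsilon$ & $nk/\epsilon^2$\\
\hline
\end{tabular}
\end{center}

When $s$ grows at least quadratically, the maximum in (\ref{eq:R}) is at $t=1$. Then the only feature of the network that matters, besides $n$, is the largest distance to the root. When $s$ grows more slowly, the whole sequence $\tau_t$ matters.

\section{Lower Bounds}\label{sec:low}

In this section we show that Theorem~\ref{thm:upper} is tight and that it depends on randomness.

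\begin{theorem}\label{thm:lower}
For every family $F$ and every network, a randomized protocol that computes an $\epsilon$-coreset needs $\Omega(R(CL^3\epsilon)/L^2)$ bits.
\end{theorem}

\begin{theorem}\label{thm:det}
For every family $F$ and every network, the deterministic communication complexity of computing an $\epsilon$-coreset lies between $\Omega(n\,s(CL^3\epsilon)/L)$ and $\tilde O(n\,s(c\epsilon/L))$.
\end{theorem}

Both lower bounds turn a cheap protocol into an offline construction. Two inputs that the root cannot distinguish give a large change of weights that hardly changes any cost. Repeating such changes yields a coreset.

\begin{lemma}\label{lem:steps}
Let $\alpha\ge\epsilon$. Suppose that every weighted set $T=(x_1,\dots,x_N)$ with $N>N_0$ points admits $z\in[-\frac12,\frac12]^N$ with $|z|^2\ge cN/L$ and $\|\sum z_ix_i\|_T\le\alpha$. Then $s(CL^3\alpha)\le N_0$.
\end{lemma}
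\begin{proof}
We may assume $CL^3\alpha<1$. Work in phases. A phase starts with $N$ points of weights $w_i^0$, and ends when at most $\max\{N/2,N_0\}$ remain. In each step, take $z$ for the current set, choose its sign so that $\sum z_i\le0$, and multiply the weights by $1+z_i$. Delete a point when its weight falls below $\epsilon w_i^0$.

Consider $\sum_i\ln(w_i/w_i^0)$, where a deleted point keeps its last weight. It is always at least $-N\ln(2/\epsilon)$. Since $\ln(1+z)\le z-z^2/4$, each step lowers it by $\Omega(N/L)$. So a phase has $O(L^2)$ steps, each of relative error $\alpha$, and its deletions add error at most $\epsilon$. There are $O(L)$ phases.
\end{proof}

\littleheader{The Inputs}
Fix a weighted set $T$ with $N$ points. We may assume that its weights, and three times its weights, are legal inputs. To see this, sort the weights and shrink every consecutive ratio above $C\Delta|X|/\epsilon$ to that value. Then rescale and round. For every query, this changes the vector $(f(x_i)/f(T))_i$ by at most $\epsilon$ in $\ell_1$. It therefore changes $\|\sum z_ix_i\|_T$ by at most $\epsilon$.

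We choose $u$ sites and give the $j$th one the set $\sum_i(2+\chi_i^j)x_i$, for independent sign vectors $\chi^1,\dots,\chi^u$. The other nodes get nothing. If the same cost estimates are correct for two inputs $\chi$ and $\tilde\chi$, then
\begin{equation}\label{eq:close}
\Bigl\|\sum_j\sum_i(\chi^j_i-\tilde\chi^j_i)x_i\Bigr\|_T\le6\epsilon u .
\end{equation}

Place the chosen sites in $u$ disjoint groups of nodes, and put all remaining nodes, including the root, in one more group. Fix the coins, and schedule the protocol so that one group at a time runs until it is idle. The \emph{transcript} records each sending and delivery of a bit between groups, with its edge. This takes $O(L)$ bits per bit sent. The inputs that give a transcript form a product set, and the transcript determines the output.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Repeat the protocol a constant number of times and estimate each cost by the median. All estimates are then correct with probability $0.99$. Let $b$ be the cost of this protocol.

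Fix $t$ and a set of sites attaining $\tau_t$. Order them farthest-first from the root, with distances $d_1\ge d_2\ge\cdots$. Since $\tau_t\le\sum d_j$, some $u\le t$ has $ud_u\ge\tau_t/(1+\ln t)$. Use the first $u$ sites, and write $d=d_u$.

For each integer radius below $d/2$, the balls around these sites are disjoint and avoid the root. An edge leaves at most two of all these balls, one for each endpoint. So for some radius, the expected number of bits crossing the boundaries is at most $4b/d$. Take these balls as the groups. If $N>N_0:=CLb/(ud)$, the entropy of the transcript, given the coins, is at most $uN/100$.

Draw $\chi$, and let $\tilde\chi$ be a conditionally independent copy given the coins and the transcript. Put $v=\sum_j(\chi^j-\tilde\chi^j)/\sqrt u$. The sites are conditionally independent, so their conditional variances add. Hence (F5) gives $\E|v|^2\ge1.96N$.

Each of $\chi$ and $\tilde\chi$ is uniform. Therefore $\E|v|^4\le48N^2$, and $\max_i|v_i|\le C\sqrt L$ with probability $0.99$. So with probability $0.97$ this last bound holds and the output is correct for both inputs. The complementary event contributes at most $\sqrt{48\cdot0.03}\,N=1.2N$ to $\E|v|^2$. Thus some good outcome has $|v|^2\ge N/2$.

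By (\ref{eq:close}), the vector $z=v/(2C\sqrt L)$ satisfies the hypothesis of Lemma~\ref{lem:steps} with $\alpha=O(\epsilon\sqrt t)$. Hence $s(CL^3\epsilon\sqrt t)\le N_0\le CL^2b/\tau_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The upper bound is merge-and-reduce along an Euler tour of a spanning tree, using Lemma~\ref{lem:code} with $\eta=c\epsilon/L$.

For the lower bound, let the protocol cost $b$. Take $u=n-1$, with each node as its own group. If $N>N_0:=CLb/u$, the most likely transcript comes from a product $\Omega_1\times\dots\times\Omega_u$ whose densities $p_j$ satisfy $\sum_j\ln(1/p_j)\le uN/100$.

Let $\xi$ be a uniform sign vector. By the bounded differences inequality, its expected Hamming distance to $\Omega_j$ is at most $\sqrt{N\ln(1/p_j)/2}$. The average of this over $j$ is at most $N/14$. Let $\chi^j,\tilde\chi^j\in\Omega_j$ be nearest to $\xi$ and to $-\xi$, respectively, and put $z=\sum_j(\chi^j-\tilde\chi^j)/(4u)$. Then $\E\langle z,\xi\rangle\ge N/4$, so some outcome has $|z|^2\ge N/16$. By (\ref{eq:close}), Lemma~\ref{lem:steps} applies with $\alpha=O(\epsilon)$. It gives $s(CL^3\epsilon)\le CLb/(n-1)$.
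\end{proof}

\section{Additional Related Work}\label{sec:work}

The offline function $s$ has been studied in many spaces. Tight bounds are known for finite metrics~\cite{clss}, for $k$-median on the line~\cite{hhhw}, and for Euclidean spaces of high dimension~\cite{hlw,hhlx}. Our theorems turn any further upper or lower bound on $s$ into a communication bound on every network.

For quantiles, Huang, Wang, Yi and Liu~\cite{hwyl} obtained square-root savings in sensor networks. Chattopadhyay, Radhakrishnan and Rudra~\cite{crr} developed lower bounds that depend on the topology by summing over a family of cuts, and our use of growing balls follows that method. Relating indistinguishable inputs to low discrepancy is in the spirit of~\cite{hy}. Lemma~\ref{lem:steps} is a version of sparsification by repeated partial coloring; see~\cite{rr}.

Several ingredients of the upper bound come from other areas. The walk in Algorithm~\ref{alg:round} is that of Lovett and Meka~\cite{lm}. Conditioning on a random number of samples is familiar from correlation rounding~\cite{rt}. The comparison with independent draws in Step 4 is the correlation gap for submodular functions~\cite{adsy}. Lemma~\ref{lem:subspace} is of the kind found in the work of Milman and Pisier, and Lemma~\ref{lem:linear} adapts Pisier's bound on the Rademacher projection; see~\cite{pisier}. The adaptation replaces an expectation over an unknown distribution by an average over two samples.

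\begin{thebibliography}{99}
\bibitem{adsy} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust stochastic optimization. In \emph{SODA}, 2010.
\bibitem{bel} M.-F. Balcan, S.~Ehrlich, and Y.~Liang. Distributed $k$-means and $k$-median clustering on general topologies. In \emph{NIPS}, 2013.
\bibitem{bcpss} N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic, and C.~Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. In \emph{FOCS}, 2024.
\bibitem{bs} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms}, 1980.
\bibitem{crr} A.~Chattopadhyay, J.~Radhakrishnan, and A.~Rudra. Topology matters in communication. In \emph{FOCS}, 2014.
\bibitem{cswz} J.~Chen, H.~Sun, D.~P. Woodruff, and Q.~Zhang. Communication-optimal distributed clustering. In \emph{NIPS}, 2016.
\bibitem{clmmps} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
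\bibitem{clss} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In \emph{STOC}, 2022.
\bibitem{cwwz} V.~Cohen-Addad, L.~Wang, D.~P. Woodruff, and S.~Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.
\bibitem{hm} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem{hhlx} J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.
\bibitem{hhhw} L.~Huang, R.~Huang, Z.~Huang, and X.~Wu. On coresets for clustering in small dimensional Euclidean spaces. In \emph{ICML}, 2023.
\bibitem{hlw} L.~Huang, J.~Li, and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In \emph{STOC}, 2024.
\bibitem{hwyl} Z.~Huang, L.~Wang, K.~Yi, and Y.~Liu. Sampling based algorithms for quantile computation in sensor networks. In \emph{SIGMOD}, 2011.
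\bibitem{hy} Z.~Huang and K.~Yi. The communication complexity of distributed $\epsilon$-approximations. \emph{SIAM Journal on Computing}, 2017.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lm} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 2015.
\bibitem{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 1991.
\bibitem{pvz} J.~M. Phillips, E.~Verbin, and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In \emph{SODA}, 2012.
\bibitem{pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
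\bibitem{rr} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.
\bibitem{tropp11} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis}, 2011.
\bibitem{tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{zlw} Q.~Zhang, J.~Liu, and W.~Wang. Approximate clustering on distributed data streams. In \emph{ICDE}, 2008.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:core}}\label{app}

We begin with a lemma that extracts a sum of one-variable functions from a function of many variables. For a random vector $\Phi$, write $\|\Phi\|_{(2)}=(\E\|\Phi\|^2)^{1/2}$.

\begin{lemma}\label{lem:linear}
Let $\omega=(\omega_1,\dots,\omega_r)$ have independent coordinates, and let $\omega',\omega''$ be independent copies of it. Let $\Phi(\omega)$ take values in a seminormed space of dimension at most $2^L$. Let $\bar\Phi$ be the average of $\Phi$ over the $2^r$ ways of filling each position $j$ with $\omega_j'$ or $\omega_j''$. Let $\bar\Phi_i$ be the same average with position $i$ filled by $\omega_i$. Then
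\[
\Bigl\|\sum_i(\bar\Phi_i-\bar\Phi)\Bigr\|_{(2)}\le24L^2\,\|\Phi\|_{(2)} .
\]
By Jensen's inequality, the same bound holds for $\sum_i(\E[\Phi\mid\omega_i]-\E\Phi)$.
\end{lemma}
\begin{proof}
Normalize so that $\|\Phi\|_{(2)}=1$. For a complex number $\rho$, apply in each position the operator
\[
h\mapsto\rho\,h(\omega_j)+(1-\rho)\,\frac{h(\omega_j')+h(\omega_j'')}2 .
\]
Call the result $\Psi(\rho)=\sum_m\rho^m\Psi_m$. The sum in the statement is $\Psi_1$. For $\rho\in[0,1]$, $\Psi(\rho)$ is a convex combination of vectors distributed as $\Phi$, so $\|\Psi(\rho)\|_{(2)}\le1$.

On scalar functions, the operator fixes constants. It maps a function of mean zero to one of mean zero, and multiplies its second moment by $|\rho|^2+|1-\rho|^2/2$. This factor is at most $1$ for $|\rho|\le1/3$. For such $\rho$, the tensor product of the operators is therefore a contraction on square-integrable functions with values in a Hilbert space.

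By John's theorem, the seminorm is within a factor $2^{L/2}$ of a Euclidean one. Cauchy's estimate then gives $\|\Psi_m\|_{(2)}\le3^m2^{L/2}$. So the Taylor polynomial of $\Psi$ of degree $L$ has norm at most $2$ on $[0,1/6]$. Markov's inequality for polynomials of degree $L$ states that $|p'(0)|\le12L^2\max_{[0,1/6]}|p|$. Applying it through a linear functional that norms $\Psi_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Let $v$ be the conditional expectation of $\chi\in\{\pm1\}^N$ given the code of $(1+\chi)/2$. By (\ref{eq:code}), the vector $\Phi(\chi)=\sum_i(\chi_i-v_i)x_i$ has $\|\Phi\|_T\le12\eta$. Let $Q=\E[v\chi^\top]=\E[vv^\top]$. Then $0\preceq Q\preceq I$, and $\tr\,Q\le2B(\eta)$ by (F5). Moreover,
\[
\sum_j\bigl(\E[\Phi\mid\chi_j]-\E\Phi\bigr)=\sum_i((I-Q)\chi)_i\,x_i .
\]
Lemma~\ref{lem:linear} and (F2) give $\E\|\sum_i((I-Q)\gamma)_ix_i\|_T\le CL^{5/2}\eta$. Let $\K$ be spanned by the eigenvectors of $Q$ with eigenvalues at most $1/2$. Its codimension is at most $4B(\eta)$, and $\Pi_\K\preceq4(I-Q)^2$. The lemma follows from (F1).
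\end{proof}

A sample may contain a few items that are very expensive for some query. The next lemma shows that they can be removed.

\begin{lemma}\label{lem:dom}
In the setting of Lemma~\ref{lem:learn}, let $T$ consist of $2r$ independent draws. Let $T'$ be a longest sublist with $\|T'\|\le Cr\beta$. Then $\E|T\setminus T'|\le0.005\,|T|$.
\end{lemma}
\begin{proof}
Let $\mu$ be the distribution of the draws. Put $p=1/\lceil2+\ln|\I|\rceil$, $J=p^{-2}$, $q=(1-p)^J$ and $N_1=\lceil4r/q\rceil$. Then $|\I|\le N_1\le2^{O(L)}$. Draw $N_1$ items independently. Give $x_i$ the coefficient $c_i=1$ if its value occurs at most $1000N_1\mu(x_i)$ times, and $c_i=0$ otherwise. Then $\|\sum c_ix_i\|\le1000N_1\beta$. By Markov's inequality, $\Pr[c_i=0]\le(1+|\I|/N_1)/1000\le0.002$.

Perform the following step $J$ times. Mark each index independently with probability $p$, and let $\zeta$ be the indicator of the marks. Let $v$ be the conditional expectation of $\zeta$ given its code, taken for the current list $(c_ix_i)$ at accuracy $\eta$. Multiply $c_i$ by $1-\zeta_i+v_i\ge0$.

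By (\ref{eq:code}), a step increases $\|\sum c_ix_i\|$ by a factor of at most $1+6\eta$. Since $J\eta=O(1)$, the final norm is $O(N_1\beta)$. Call an index \emph{exceptional} if $|v_i-p|>p^2$ in some step. By (F5), the expected number of exceptional indices is at most $J^3B(\eta)/2\le0.002r$. An index that starts at $1$, is never marked and is not exceptional ends with
\[
c_i\ge(1+p-p^2)^J\ge(1-2p^2)^J/q\ge e^{-4}/q .
\]
So these indices form a list of norm $O(qN_1\beta)=O(r\beta)$.

With probability $0.999$ at least $2r$ indices are never marked. The marks are independent of the items, so the first $2r$ such items are distributed as $T$. Removing those that are exceptional or started at zero proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We use the reweighting lemma of~\cite{clmmps}. It states that for vectors $b_i\in\R^d$ and $\theta>0$, there are $g_i\in[0,1]$, all but $d/\theta$ of them equal to $1$, such that
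\[
g_i^2\,b_i^\top\Bigl(\sum_jg_j^2b_jb_j^\top\Bigr)^{+}b_i\le\theta\qquad\text{for all }i.
\]
Call the first $r$ of the $3r$ given items the \emph{template} $S_0$. The values of $\ell$ will lie in its span.

\emph{Correcting one sample.} Let $S=(x_1,\dots,x_r)$ be a list of items, and let $T$ list $S$ and $S_0$ together in uniformly random order. Looking only at $T$, make three choices.
\begin{itemize}
\item Choose $T'$ as in Lemma~\ref{lem:dom}.
\item Choose the subspace $\K=\{z:\sum z_ib_i=0\}$ of Lemma~\ref{lem:subspace} for $T'$, where the $b_i$ have dimension at most $4B(\eta)$.
\item Choose the $g_i$ above with $\theta=1/(CL)$, and set $g_i=0$ outside $T'$.
\end{itemize}
Let $\mathcal E$ be the event that $\sum_{S_0}g_i^2b_ib_i^\top\succeq\frac14\sum_Tg_i^2b_ib_i^\top$.

On $\mathcal E$, for $\chi\in\R^r$, let $u$ be the least-norm solution of $\sum_{S_0}g_ju_jb_j=-\sum_Sg_i\chi_ib_i$. It is linear in $\chi$, and $|u|\le2|\chi|$. Let $z$ equal $g_i\chi_i$ on $S$ and $g_ju_j$ on $S_0$. Off $\mathcal E$, let $z=0$. The map $\chi\mapsto z$ is linear, takes values in $\K$, and has norm at most $\sqrt5$.

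Let $\Phi$ be the average of $\sum_Tz_ix_i$ over the random order. It has the form
\[
\Phi=\sum_{i\le r}\chi_i\bigl(\alpha_i(S)\,x_i+\ell_i(S)\bigr),\qquad 0\le\alpha_i\le1,\quad\ell_i\in\mathrm{span}\,S_0 .
\]
Since $\|\cdot\|\le Cr\beta\,\|\cdot\|_{T'}$, Lemma~\ref{lem:subspace} with (F1) and (F2) shows that for all $S$ and $S_0$,
\begin{equation}\label{eq:phi}
(\E_\chi\|\Phi\|^2)^{1/2}\le CL^{5/2}\eta r\beta,\qquad \Bigl\|\sum_i\chi_i\alpha_i(S)x_i\Bigr\|\le Cr\beta .
\end{equation}
The second bound holds because the queries are nonnegative.

When $S$ and $S_0$ are independent samples, the template occupies a uniformly random half of the positions, independently of $T$. So $\Pr[\mathcal E]\ge0.999$ by (F4). At most $CL\,B(\eta)$ entries of $T'$ have $g_i\ne1$. With Lemma~\ref{lem:dom}, this gives $\E[\frac1r\sum_i\alpha_i]\ge0.99$.

\emph{The rule.} Let $x'_1,\dots,x'_r$ and $x''_1,\dots,x''_r$ be the other $2r$ given items. Define $a_i(x)$ and $\bar\ell_i(x)$ as the averages of $\alpha_i(S)$ and $\ell_i(S)$ over all lists $S$ that have $x$ in position $i$, and $x_j'$ or $x_j''$ in each other position $j$. Put $a=\frac1r\sum_ia_i$ and $\ell=\frac1r\sum_i\bar\ell_i$. When $x$ is a fresh draw, each of these lists is an independent sample. Hence $\E\,a(x)\ge0.99$.

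Condition on $S_0$ and apply Lemma~\ref{lem:linear} to $\Phi$, with $\omega_i=(x_i,\chi_i)$. Then average over the signs in $\omega'$ and $\omega''$. This removes $\bar\Phi$ and turns $\bar\Phi_i$ into $\chi_i(a_i(x_i)x_i+\bar\ell_i(x_i))$. By (\ref{eq:phi}),
\[
\E\Bigl\|\sum_i\chi_i\bigl(a_i(x_i)x_i+\bar\ell_i(x_i)\bigr)\Bigr\|\le CL^{9/2}\eta r\beta .
\]
The bound is unchanged if the pairs $(x_i,\chi_i)$ are shifted cyclically among the positions. Averaging over the shifts gives the same bound for $\sum_i\chi_iy(x_i)$. Then (F2) gives the claimed bound on $W$.

The same argument, applied to the second sum in (\ref{eq:phi}), gives $\E\|\sum_i\chi_ia(x_i)x_i\|\le CL^2r\beta$. By symmetrization, conditionally on the $3r$ given items,
\[
\E\Bigl\|\sum_ia(x_i)x_i\Bigr\|\le r\beta+2\,\E\Bigl\|\sum_i\chi_ia(x_i)x_i\Bigr\|\le CL^2r\beta .\qedhere
\]
\end{proof}

\end{document}
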